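\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\Rep{R^{n,d}}
\def\Cod{C^{n,m}}
\def\Ki{K_\infty}

\title{In the mean-field limit, MDS coding needs multiplicative
redundancy to beat replication at all times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many coded jobs does it take to beat replication? In a many-server
system, a batch of $n$ jobs can be dispatched as $d$ copies of each job or
as $n+m$ jobs formed with a Maximum Distance Separable (MDS) code, with
redundant jobs removed on completion. Duffy and Shneer showed that $m=d$
gives MDS the lighter completion time tail. We work with their mean-field
distributions, for exponential service, load $\lambda<1$ and $n,d\ge2$, and
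find out how large $m$ must be when the rest of the distribution matters.

The MDS completion time is stochastically smaller if and only if
$\binom{n+m}{n}\ge d^n$ and the load is at most a critical value, whose
distance from $1$ we determine up to an absolute constant factor. The
critical value always exceeds $(8-3\sqrt2)/23$, and this constant is best
possible. In particular, $m$ must exceed $2n(d-1)/7$ at every load. To match
only the mean or a fixed quantile, for fixed $d$ and $\lambda$ and large $n$,
it takes $m\sim c\,n^{1-(1-\lambda)/d}$, with $c$ explicit. Above the median,
$n+d$ coded jobs overtake replication only at tail probabilities of order
$n^{-(d+1)(d-1+\lambda)/(1-\lambda)}$.
\end{abstract}

\section{Introduction}

A dispatcher that cannot see the queues in a multi-server system can still
reduce delay by sending more work than it needs to have done. Under the
{\bf replication-$d$} strategy \cite{Gardner}, each job is copied to $d$
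random servers and its other copies are removed when the first one finishes.
If jobs arrive in batches of $n$ and the servers act linearly on them, there
is also an {\bf MDS} strategy: $n+m$ linear combinations of the jobs are sent
out, any $n$ of which suffice to recover the batch, and the last $m$ are
removed.

Duffy and Shneer \cite{DS} compared the two batch completion times, $\Rep$
and $\Cod$, for exponential service times in the limit of many servers. The
tail of the first decays at rate $d$ and that of the second at rate $m+1$.
Thus $n+d$ coded jobs give a lighter tail than $nd$ replicas, and in this
sense coding turns a multiplicative overhead into an additive one. Their
numerical example contains a further observation. For $n=d=3$, the choice
$m=3$ wins only in the tail, while $m=4$ wins at all times. Why is the
threshold $4$, and how does it depend on $n$, $d$ and the load? In the
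present paper we answer this question, together with its counterparts for
the mean and for a single quantile.

For a heuristic picture, note that at load $\lambda$ a fraction $1-\lambda$
of the servers are idle. A batch finishes by a very small time $t$
essentially only if $n$ suitable jobs find idle servers and are served at
once. There are $\binom{n+m}{n}$ suitable sets of coded jobs and $d^n$
suitable sets of replicas, so
\begin{align*}
P(\Cod\le t)\approx\binom{n+m}{n}\big((1-\lambda)t\big)^n,
\qquad
P(\Rep\le t)\approx d^n\big((1-\lambda)t\big)^n.
\end{align*}
To win at all times, MDS should therefore need
\begin{align}\label{eq:count}
\binom{n+m}{n}\ge d^n.
\end{align}
This fits the example, as $\binom63<3^3<\binom73$, and it forces $m$ to be
of order $nd$. At typical times the picture is different. For large $n$,
replication takes about $(\log n)/d$. If $m\ll n$, the queues under MDS are
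nearly M/M/1 queues, and all but $m$ of the coded jobs are served after
about $\log(n/m)/(1-\lambda)$. These times agree when $m$ is about
$n^{1-(1-\lambda)/d}$.

The sketch does not say whether \eqref{eq:count}, a condition at $t=0$, is
enough for all $t$. When there is no queueing it is: both completion times
are then sums of independent exponential random variables, and the claim
follows from a comparison theorem of Bon and P\u{a}lt\u{a}nea \cite{BP}.
With queueing there is a competing effect, since a strategy that sends more
jobs also balances the workloads better. Our main result is that this
produces a single transition in the load. Condition \eqref{eq:count} is
sufficient up to a critical load and not beyond it.

Coding and replication have been compared for distributed storage
\cite{JLS,LRS} and for computation without queues \cite{Lee}. For the model
studied here, Shneer and Stolyar \cite{SS} have proved the asymptotic
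independence of the queues under MDS, which was assumed in \cite{DS}.
Hellemans and Van Houdt \cite{HVH} analysed the same differential equation,
with a different initial value, for the policy that assigns $n$ jobs to the
least loaded of $n+m$ servers. For fixed $n$ and $m$ and $\lambda\to1$, they
found a mean delay equivalent to $(n/m)\log(1/(1-\lambda))$, against
$(d-1)^{-1}\log(1/(1-\lambda))$ for replication-$d$. This already points to
$m=n(d-1)$ in the heavy-traffic limit. We are not aware of earlier results
on the required $m$ at loads between these two extremes.

The model is described in Section \ref{sec:model}. In Section \ref{sec:all}
we compare the two mean-field distributions at all times, for arbitrary
batch sizes. In Section \ref{sec:large} we obtain the exact asymptotics of
the required number of coded jobs for large batches.

\section{The model and its mean-field limit}\label{sec:model}

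There are $k$ servers, each with its own first-come-first-served queue.
Batches of $n$ jobs arrive as a Poisson process of rate $\lambda k/n$, where
$0\le\lambda<1$, and $\lambda=0$ stands for a batch that finds the system
empty. All service times, of replicas and of coded jobs, are independent and
exponential with mean $1$. Servers are selected uniformly at random, and
redundant jobs are removed at once, even from service. Throughout, $n\ge2$,
$d\ge2$ and $m\ge1$ are integers, and
\begin{align*}
N=n+m,\qquad a=\frac mn,\qquad b=d-1,\qquad
\rho=\frac{\lambda}{1-\lambda},\qquad L=\log\frac1{1-\lambda}.
\end{align*}
Thus $a$ and $b$ are the numbers of redundant jobs per original job under
the two strategies.

The stationary batch completion times as $k\to\infty$ are derived in
\cite[Section 3]{DS}, following \cite{Gardner}, under the assumption that
the queues are asymptotically independent. For replication,
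\begin{align}\label{eq:rep}
P(\Rep\le t)=\left(1-e^{-d\sigma_b(t)}\right)^n,
\qquad
\sigma_c(t)=\frac1c\log\left(\lambda+(1-\lambda)e^{ct}\right).
\end{align}
For MDS, let $B_v$ be a Binomial$(N,v)$ random variable and put
$I(x)=P(B_x\ge n)$ and $H(v)=E(B_v-m)^+/n$. Then
\begin{align}\label{eq:mds}
P(\Cod\le t)=I(1-u(t)),\qquad u'=-u+\lambda H(u),\qquad u(0)=1.
\end{align}
In \cite{DS} the term $\lambda H(u)$ is written as an alternating sum, which
is obtained by integrating
\begin{align}\label{eq:H}
H''(v)=m\binom Nn v^{m-1}(1-v)^{n-1},\qquad H(0)=H'(0)=0.
\end{align}

By \cite[Corollary 2]{SS}, the stationary workloads of any fixed set of
servers are indeed asymptotically independent, for every $\lambda<1$, under
MDS and under replication with single arrivals. For replication with batch
arrivals we take \eqref{eq:rep} from \cite{DS}. All of our results are
statements about the distributions \eqref{eq:rep} and \eqref{eq:mds}, and we
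make no claim for finite $k$.

Two simple facts will be used repeatedly. First, $I(x)$ increases with $m$
and $H(1-x)=E(n-B_x)^+/n$ decreases with $m$, so $\Cod$ is stochastically
decreasing in $m$. Second, for $c>0$,
\begin{align}\label{eq:sigma}
\sigma_c'(t)=1-\lambda e^{-c\sigma_c(t)}=\frac1{1+\rho e^{-ct}},
\qquad t-\frac Lc\le\sigma_c(t)\le t,
\end{align}
and so $\sigma_c(t)$ is non-decreasing in $c$.

\section{MDS vs replication-$d$ at all times}\label{sec:all}

We say that \emph{MDS dominates} if $P(\Cod>t)\le P(\Rep>t)$ for all
$t\ge0$. Define
\begin{align*}
K=\binom Nn^{1/n},\qquad D=K-1-\frac{2m}{n+1},\qquad
\delta=1-\frac{m}{n(d-1)}.
\end{align*}
Condition \eqref{eq:count} reads $K\ge d$, and $\delta$ is the fraction of
the redundant jobs that is saved by coding.

\begin{theorem}\label{thm:all}
Let $n,d\ge2$ and $m\ge1$, and let the completion times have the
distributions \eqref{eq:rep} and \eqref{eq:mds}. If $\binom Nn<d^n$, MDS
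dominates at no load. If $m\ge n(d-1)$, it dominates at every load. In the
remaining case $0<\delta<5/7$, and there is a critical load
$\lambda^*=\lambda^*(n,m,d)<1$ such that MDS dominates if and only if
$\lambda\le\lambda^*$. It satisfies
\begin{align}\label{eq:light}
\lambda^*\ \ge\ \frac{D}{D+K-1-a}\ >\ \frac{8-3\sqrt2}{23}=0.163\ldots
\end{align}
and
\begin{align}\label{eq:heavy}
\frac{\delta}{20}\left(\frac dK\right)^{1/\delta}
\ \le\ 1-\lambda^*\ \le\
10\,\delta\left(\frac dK\right)^{1/\delta}.
\end{align}
The first inequality in \eqref{eq:light} is an equality if
$\binom Nn=d^n$, and the infimum of $\lambda^*$ over all such $n,m,d$ is
$(8-3\sqrt2)/23$.
\end{theorem}

Thus \eqref{eq:count} is necessary and sufficient for all $n,m,d$ precisely
when $\lambda\le(8-3\sqrt2)/23$. At any load, MDS can dominate only if it
uses more than $2/7$ as many redundant jobs as replication does.

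For the example $n=d=3$ of \cite{DS}, the theorem shows that $m=3$ never
dominates, that $m=4$ dominates for $\lambda\le0.22$ but not for
$\lambda\ge0.99$, and that only $m\ge6$ dominates at all loads. For $n=2$
and $d=6$ we have $\binom92=6^2$, so nine coded jobs dominate twelve
replicas if and only if $\lambda\le2/11$. We have no closed form for
$\lambda^*$ when $K>d$, but \eqref{eq:heavy} gives the order of
$1-\lambda^*$ uniformly in all parameters. For instance, $2n-1$ coded jobs
dominate $2n$ replicas until $1-\lambda$ is of order $2^{-n}/\sqrt n$.

The proof separates the effect of the code from that of the queues. Put
$x(t)=1-u(t)$ and $s(t)=-\log u(t)$, and define $z$ and $\varphi$, neither
of which depends on $\lambda$, by
\begin{align*}
z(s)=I(1-e^{-s})^{1/n}=1-e^{-K\varphi(s)},\qquad s\ge0.
\end{align*}
By \eqref{eq:rep} and \eqref{eq:mds}, MDS dominates if and only if
\begin{align}\label{eq:dom}
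K\varphi(s(t))\ge d\sigma_b(t)\qquad\text{for all }t\ge0.
\end{align}
The next three lemmas deal with $K$, $s$ and $\varphi$ in turn. We write
\begin{align*}
\gamma=K-1+a,\qquad \kappa=D/\gamma,\qquad \Ki(c)=(1+c)^{1+c}c^{-c}.
\end{align*}

\begin{lemma}\label{lem:K}
(a) $K>1+\sqrt2\,a$ and $D/(K-1-a)>(2-\sqrt2)/3$.

(b) $(N+1)^{-1/n}\Ki(a)\le K\le\Ki(a)$.

(c) If $K\ge2$, then $K-1<7a/2$ and $(1-a)(1+\kappa)\le1$.
\end{lemma}

{\bf Proof.} (a) Let $e_n=n/(n!)^{1/n}$ and $\omega=(n-1)/(n+1)$.
Superadditivity of the geometric mean gives
$K=\prod_{j=1}^n(1+m/j)^{1/n}>1+e_na$. Since $D=K-1-a-\omega a$,
\begin{align*}
\frac{D}{K-1-a}>1-\frac{\omega}{e_n-1}.
\end{align*}
For $n=2$ we have $e_2=\sqrt2$, and the right side is $(2-\sqrt2)/3$. For
$n\ge3$, write $j(n+1-j)=(n+1)^2(1-\xi_j^2)/4$, where $\xi_j=2j/(n+1)-1$.
The average of the $\xi_j^2$ is $\omega/3$, so multiplying over $j$ gives
$(n!)^{1/n}\le e^{-\omega/6}(n+1)/2$. As $\omega\ge1/2$, it follows that
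$e_n\ge(1+\omega)(1+\omega/6)\ge1+5\omega/4>\sqrt2$. The right side above is
then at least $1/5>(2-\sqrt2)/3$.

(b) The largest of the $N+1$ probabilities of $B_{n/N}$ is
$P(B_{n/N}=n)=(K/\Ki(a))^n$.

(c) The function $\Ki$ increases from $\Ki(0+)=1$, and it is concave because
$\Ki''/\Ki=\log^2(1+1/c)-1/(c(1+c))\le0$. As $\Ki(0.29)=1.98\ldots<2$,
part (b) gives $a>0.29$, and concavity gives $(K-1)/a<1/0.29<7/2$. The last
claim is clear for $a\ge1/2$, since $0<\kappa<1$. For $a<1/2$ we use its
equivalent form
\begin{align*}
(1-2a)\frac{K-1}{a}\le a+\frac{2n}{n+1}(1-a).
\end{align*}
Here $m\ge2$, because $n+1<2^n$, and hence $n\ge5$. It is therefore enough
that $\frac72(1-2a)\le a+\frac53(1-a)$. This says $a\ge11/38$, which holds
as $11/38<0.29$. \qed

\medskip

For $c>0$, let $x_c$ solve $x_c'=(1-\lambda)(1-x_c)+\lambda cx_c$ with
$x_c(0)=0$, so that
\begin{align}\label{eq:xc}
x_c(t)=(1-\lambda)\int_0^te^{(\lambda(1+c)-1)r}\,dr.
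\end{align}
Part (b) of the next lemma compares \eqref{eq:mds} with this linear
equation. Similar linear bounds are used in \cite{HVH}, where the
monotonicity of $H(v)/v$ is also proved.

\begin{lemma}\label{lem:s}
(a) We have $s'=1-\lambda A(s)$, where $A(s)=e^sH(e^{-s})$ is log-concave,
$A(0)=1$ and $A'(0)=-a$. Moreover, $\sigma_a(t)\le s(t)\le t$.

(b) For $0<y<1$, the number $\alpha(y)=(1-y-H(1-y))/y$ is positive. If
$0<c\le\alpha(y)$, then $\min(x_c(t),y)\le x(t)\le x_a(t)$ for all $t$.
\end{lemma}

{\bf Proof.} (a) The equation for $s$ is \eqref{eq:mds}, and the values at
zero follow from $H(1)=1$ and $H'(1)=1+a$. By \eqref{eq:H},
\begin{align*}
A(s)=m\binom Nn\int_s^\infty(1-e^{s-r})\,e^{-mr}(1-e^{-r})^{n-1}\,dr.
\end{align*}
The integrand is jointly log-concave on $\{0\le s<r\}$, and marginals of
log-concave functions are log-concave \cite{Prekopa}. Hence $A$ is
log-concave and $0<A(s)\le e^{-as}$. Comparison with \eqref{eq:sigma} gives
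the bounds on $s(t)$.

(b) By (a), $H(v)\le v^{1+a}$, so $\alpha(y)>0$. The convex function $H$
lies above its tangent at $1$ and below its chords, so
$H(1-x)\ge1-(1+a)x$ on $[0,1]$ and $H(1-x)\le1-(1+c)x$ on $[0,y]$. Insert
these bounds into $x'=1-x-\lambda H(1-x)$. \qed

\medskip

The third lemma is the main step. It gives a global lower bound on
$\varphi$ that is exact to second order at zero, which is what makes
\eqref{eq:light} sharp.

\begin{lemma}\label{lem:phi}
The function $\varphi$ is convex, with $\varphi(0)=0$, $\varphi'(0)=1$ and
$\varphi''(0)=D$. If $K\ge2$, then
\begin{align}\label{eq:phi}
\varphi'(s)\ge1+\kappa\left(1-e^{-\gamma\varphi(s)}\right)
\qquad\text{for all }s\ge0.
\end{align}
\end{lemma}

{\bf Proof.} Let $P(Y=m-j)=\binom{n-1+j}{j}/\binom Nn$ for $0\le j\le m$, so
that $EY=m/(n+1)$, and let $\Phi(s)=Ee^{sY}$. The negative binomial identity
$I(x)=x^n\sum_{j=0}^m\binom{n-1+j}{j}(1-x)^j$ gives
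$z(s)=K(1-e^{-s})e^{-as}\Phi(s)^{1/n}$. Combining this with
$I'(x)=nK^nx^{n-1}(1-x)^m$, we find that the distribution function $z$ has
density
\begin{align*}
f(s)=Ke^{-(1+a)s}\Phi(s)^{-(n-1)/n}.
\end{align*}
Put $\nu=(\log\Phi)'$ and
\begin{align*}
\ell=-\frac{f'}{f}=1+a+\frac{n-1}{n}\,\nu.
\end{align*}
The functions $\nu$, $\nu'$ and $\nu''$ are the mean, variance and third
central moment of $Y$ under exponential tilting. Since $0\le Y\le m$, we
have $\nu\le m$, $\nu'>0$ and $\nu''\ge-\nu\nu'$. Therefore
\begin{align}\label{eq:ell}
\ell'>0,\qquad \frac{\ell''}{\ell'}+\ell\ge\ell-\nu=1+\frac{m-\nu}{n}\ge1.
\end{align}
In particular $f$ is log-concave, so its hazard rate $K\varphi'=f/(1-z)$ is
non-decreasing. Also $\varphi'(0)=1$ and
$\varphi''/\varphi'=K\varphi'-\ell$, whence $\varphi''(0)=K-\ell(0)=D$.

Now let $K\ge2$. Put $w=1-e^{-\gamma\varphi}$, which increases from $0$ to
$1$, and
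\begin{align*}
\Psi=f-K(1-z)(1+\kappa w)=K(1-z)(\varphi'-1-\kappa w).
\end{align*}
We must show that $\Psi\ge0$. Let
$s_1=\sup\{s:\varphi'(s)\le1+\kappa\}\in(0,\infty]$. Clearly $\Psi\ge0$ on
$[s_1,\infty)$, and $\Psi(0)=\Psi(\infty)=0$. On $[0,s_1)$, the logarithmic
derivative in $s$ of
$d\ell/dw=\ell'e^{\gamma\varphi}/(\gamma\varphi')$ is
\begin{align*}
\frac{\ell''}{\ell'}+\ell-(K-\gamma)\varphi'\ \ge\ 1-(1-a)\varphi'\ \ge\ 0,
\end{align*}
by \eqref{eq:ell} and Lemma \ref{lem:K}(c). So $\ell$ is a convex function
of $w$ there. Differentiation gives
\begin{align*}
\Psi'/f=K(1+\kappa w)-D(1-w)-\ell.
\end{align*}
On $[0,s_1)$ the right side is a concave function of $w$ that vanishes at
$w=0$, so it can change sign only from positive to negative. Thus $\Psi$ is
first non-decreasing and then non-increasing on this interval. Being
non-negative at both ends, it is non-negative throughout. \qed

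\medskip

{\bf Proof of Theorem \ref{thm:all}.} Lemmas \ref{lem:s} and \ref{lem:phi}
give
\begin{align}\label{eq:basic}
\varphi(s(t))\ge\varphi(\sigma_a(t))\ge\sigma_a(t).
\end{align}
If $m\ge n(d-1)$, then $a\ge b$ and $K>1+a\ge d$, so \eqref{eq:dom} holds.
The same lemmas show that, as $t\to0$,
\begin{align*}
K\varphi(s(t))&=K(1-\lambda)t
\left(1+\big(\lambda a+(1-\lambda)D\big)t/2+O(t^2)\right),\\
d\sigma_b(t)&=d(1-\lambda)t\left(1+\lambda bt/2+O(t^2)\right).
\end{align*}
Hence \eqref{eq:dom} fails if $K<d$. It also fails if $K=d$ and
$\rho>D/(K-1-a)$. From now on $K\ge d$ and $a<b$. Lemma \ref{lem:K}(c) gives
$b<7a/2$, that is, $\delta=1-a/b<5/7$.

\emph{The loads at which MDS dominates form an interval.} We use a
sign-change argument of the kind familiar from total positivity
\cite{Karlin}. Fix $r>0$ and let $\tilde r=K\varphi(r)/d\ge r$. Condition
\eqref{eq:dom} says that, for every such $r$,
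\begin{align*}
\Delta(\lambda):=\sigma_b^{-1}(\tilde r)-s^{-1}(r)
=\int_0^{\tilde r}\frac{dv}{1-\lambda e^{-bv}}
-\int_0^r\frac{dv}{1-\lambda A(v)}\ \ge\ 0.
\end{align*}
The function $\Delta$ is continuous and $\Delta(0)\ge0$. Let $\eta(y)$ be
the value of $-A'/A$ at $A^{-1}(y)$. By Lemma \ref{lem:s}(a), $\eta$ is
positive and non-increasing. Substituting $y=e^{-bv}$ and $y=A(v)$ in the
two integrals, we get
\begin{align*}
\Delta(\lambda)=\int_0^1\frac{g(y)\,dy}{1-\lambda y},\qquad
g(y)=\frac{\mathbf 1\{y\ge e^{-b\tilde r}\}}{by}
-\frac{\mathbf 1\{y\ge A(r)\}}{\eta(y)y}.
\end{align*}
Now $g(y)>0$ exactly when $y\ge e^{-b\tilde r}$ and either $y<A(r)$ or
$\eta(y)>b$. This set is an interval $J$. If $J$ has length zero, then
$\Delta(0)\ge0$ forces $\Delta\equiv0$. Otherwise, suppose that
$\Delta(\lambda_1)\ge0$ and let $\lambda=\theta\lambda_1$ with $0<\theta<1$.
In terms of $\xi=1/(1-\lambda_1y)$,
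\begin{align*}
\frac1{1-\lambda y}=\frac{\xi}{(1-\theta)\xi+\theta},
\end{align*}
an increasing concave function of $\xi\ge0$ that vanishes at zero. Its
secant $p_0+p_1\xi$ through the points corresponding to the ends of $J$
therefore has $p_0,p_1\ge0$. The function lies above the secant on $J$,
where $g>0$, and below it elsewhere, where $g\le0$. Hence
$\Delta(\lambda)\ge p_0\Delta(0)+p_1\Delta(\lambda_1)\ge0$. So the loads at
which MDS dominates form an interval that contains $0$ and is closed in
$[0,1)$. Let $\lambda^*$ be its right endpoint.

\emph{Proof of \eqref{eq:light}.} Let $c=K-1$, so that $\gamma=a+c$, and
suppose that $\rho\le D/(c-a)$. By the convexity of $\sinh$ on $[0,\infty)$,
\begin{align*}
e^{-at}-e^{-ct}=2e^{-\gamma t/2}\sinh\frac{(c-a)t}{2}
\le\frac{c-a}{\gamma}\left(1-e^{-\gamma t}\right).
\end{align*}
The definition of $\sigma_c$ gives
$1/(1+\rho e^{-ct})=(1-e^{-c\sigma_c})/(1-e^{-ct})$. Using
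\eqref{eq:sigma}, we obtain
\begin{align*}
\frac{\sigma_c'}{\sigma_a'}-1
=\frac{\rho(e^{-at}-e^{-ct})}{1+\rho e^{-ct}}
\le\kappa\,\frac{1-e^{-\gamma t}}{1-e^{-ct}}\left(1-e^{-c\sigma_c}\right)
\le\kappa\left(1-e^{-\gamma\sigma_c}\right),
\end{align*}
where the last step holds because $(1-e^{-\gamma t})/(1-e^{-ct})$ decreases
in $t$ and $\sigma_c(t)\le t$. Thus $\sigma_c$ is a subsolution of
\begin{align*}
y'=\left(1+\kappa(1-e^{-\gamma y})\right)\sigma_a'(t),\qquad y(0)=0,
\end{align*}
while $\varphi(\sigma_a(t))$ is a supersolution by \eqref{eq:phi}. With
\eqref{eq:basic}, this gives
$K\varphi(s(t))\ge K\sigma_c(t)\ge d\sigma_b(t)$, which proves the first
inequality in \eqref{eq:light}. The second follows from Lemma
\ref{lem:K}(a), since $\rho=(2-\sqrt2)/3$ corresponds to
$\lambda=(8-3\sqrt2)/23$.

If $K=d$, the expansions at $t=0$ show that the first inequality is an
equality. For $n=2$, the equation $K=d$ reads $(m+1)(m+2)/2=d^2$, and it has
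infinitely many solutions, as there are infinitely many square triangular
numbers. Along these, $K\sim m/\sqrt2$ and $D/(K-1-a)\to(2-\sqrt2)/3$. This
identifies the infimum of $\lambda^*$.

\emph{The upper bound in \eqref{eq:heavy}.} Let $q=K/d\ge1$. By
\eqref{eq:basic}, MDS dominates if $q\sigma_a'\ge\sigma_b'$, that is, if
$\rho(e^{-at}-qe^{-bt})\le q-1$ for all $t$. The weighted
arithmetic-geometric mean inequality gives
\begin{align*}
e^{-at}=\left(qe^{-bt}\right)^{1-\delta}\left(q^{1-1/\delta}\right)^{\delta}
\le qe^{-bt}+\delta q^{1-1/\delta}.
\end{align*}
So $\rho\le(q-1)q^{1/\delta-1}/\delta$ is sufficient, and
\begin{align*}
\frac1{1-\lambda^*}\ge1+\frac{(q-1)q^{1/\delta-1}}{\delta}.
\end{align*}
It remains to see that the right side is at least
$q^{1/\delta}/(10\delta)$. By convexity of $q\mapsto q^{1/\delta}$ it is at
least $q^{1/\delta}$, which settles the case $\delta\ge1/10$. If
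$\delta<1/10$, Lemma \ref{lem:K}(a) gives
$q>(1+0.9\sqrt2\,b)/(1+b)>10/9$, so $(q-1)/q>1/10$, which settles the other
case.

\emph{The lower bound in \eqref{eq:heavy}.} Suppose that MDS dominates at
load $\lambda$, and put $w=(1-\lambda)(e^{bt}-1)$. The union bound
$I(x)\le K^nx^n$, Lemma \ref{lem:s}(b) and \eqref{eq:xc} give
\begin{align*}
P(\Cod\le t)^{1/n}\le Kx_a(t)\le\frac Ka(1-\lambda)(e^{at}-1)
\le\frac Ka\,e^{-\delta bt}w.
\end{align*}
By Bernoulli's inequality,
$P(\Rep\le t)^{1/n}=1-(1+w)^{-d/b}\ge dw/(b+dw)$. Hence
$b+dw\ge(a/q)e^{\delta bt}$ for all $t>0$. Choose $t$ with
$e^{\delta bt}=q(1-\delta)^{-2}$. Then $b+dw\ge b/(1-\delta)$ and, as
$b/d\ge1/2$,
\begin{align*}
\frac{\delta}{2(1-\delta)}\le w\le(1-\lambda)e^{bt}
=(1-\lambda)\,q^{1/\delta}(1-\delta)^{-2/\delta}.
\end{align*}
The logarithm of $(1-\delta)^{1-2/\delta}$ is
$2+\sum_{j\ge1}(j-1)\delta^j/(j(j+1))$, which increases with $\delta$. As
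$\delta<5/7$, we have $(1-\delta)^{1-2/\delta}<(7/2)^{9/5}<10$. Therefore
$1-\lambda\ge\delta q^{-1/\delta}/20$. In particular $\lambda^*<1$, so MDS
also dominates at $\lambda^*$. \qed

\section{MDS vs replication-$d$ for large batches}\label{sec:large}

For large $n$ the required redundancy can be identified at every load. The
answer involves the time at which $x_c$ reaches $1/(1+c)$,
\begin{align}\label{eq:tau}
\tau(c)=\int_0^{1/(1+c)}\frac{dx}{(1-\lambda)(1-x)+\lambda cx}
=\frac1{1-\lambda(1+c)}\log\frac{(1-\lambda)(1+c)}{c},
\end{align}
where the last expression is extended by continuity to $\lambda(1+c)=1$.
The integral shows that $\tau$ decreases continuously and strictly from
$\infty$ to $0$. We also need $G_c(x)=\Ki(c)x(1-x)^c$, which attains its
maximum over $[0,1]$, equal to $1$, only at $x=1/(1+c)$.

Let $m^*$ be the least $m$ for which MDS dominates, and let $a_d$ be the
solution of $\Ki(a_d)=d$.

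\begin{theorem}\label{thm:rate}
Fix $d\ge2$ and $\lambda\in[0,1)$. For the distributions \eqref{eq:rep} and
\eqref{eq:mds}, we have $m^*\ge na^*$ for every $n\ge2$ and $m^*/n\to a^*$
as $n\to\infty$, where $a^*$ is the least $c>0$ such that
\begin{align}\label{eq:astar}
G_c(x_c(t))\ge1-e^{-d\sigma_b(t)}\qquad\text{for }0\le t<\tau(c).
\end{align}
Moreover $a_d\le a^*<d-1$, and $a^*=a_d$ if and only if
\begin{align*}
\lambda\le\lambda_d:=\frac{d-1-2a_d}{2(d-1)-3a_d}.
\end{align*}
As $\lambda\to1$,
\begin{align}\label{eq:slow}
d-1-a^*\sim\frac{(d-1)^2\log(d/(d-1))}{\log(1/(1-\lambda))}.
\end{align}
\end{theorem}

For example, $a_4=1$ and $\lambda_4=1/3$. So about $2n$ coded jobs dominate
$4n$ replicas up to load $1/3$, and above that load a larger multiple of $n$
is needed. For $d=2$ the corresponding figures are about $1.29n$ coded jobs
and load $0.37$. By \eqref{eq:slow}, the saving vanishes in heavy traffic,
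but only at a logarithmic rate.

Far fewer coded jobs are needed to match one statistic of $\Rep$. For
$0<p<1$, define the quantiles $t_p$ and $\theta_{m,p}$ by
\begin{align*}
P(\Rep>t_p)=P(\Cod>\theta_{m,p})=p.
\end{align*}
Note that $t_p$ is explicit from \eqref{eq:rep}. Let $m_p$ be the least
$m\ge1$ with $\theta_{m,p}\le t_p$, and let $\bar m$ be the least $m\ge1$
with $E\Cod\le E\Rep$.

\begin{theorem}\label{thm:quantile}
Fix $d\ge2$ and consider the distributions \eqref{eq:rep} and
\eqref{eq:mds}.

(a) Let $M=n\tau^{-1}(t_p)$. Then $m_p=M+O(1+\sqrt M)$ for all $n\ge2$ and
$\lambda\in[0,1)$, with a constant that depends only on $d$ and $p$.

(b) For fixed $p$ and $\lambda$, as $n\to\infty$,
\begin{align}\label{eq:power}
m_p\sim(1-\lambda)^{(d-\lambda)/(d-1)}\,\zeta^{(1-\lambda)/d}\,
n^{1-(1-\lambda)/d},
\end{align}
where $\zeta=-\log(1-p)$. The same holds for $\bar m$ with
$\zeta=e^{-\gamma_E}$, where $\gamma_E$ is Euler's constant.

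(c) For $m=d$ and fixed $\lambda$, uniformly in $n\ge2$ and $p\le1/2$,
\begin{align*}
t_p-\theta_{d,p}=\frac1{d(d+1)}\log\frac{n^{-\beta}}{p}+O(1),
\qquad\beta=\frac{(d+1)(d-1+\lambda)}{1-\lambda}.
\end{align*}
\end{theorem}

Part (c) locates the tail in which the advantage found in \cite{DS}
appears. To illustrate, take $d=2$ and $\lambda=1/2$. Two redundant coded
jobs give a better decay rate than duplicating every job, but above the
median they overtake duplication only at tail probabilities of order
$n^{-9}$. Matching the mean takes of the order of $n^{3/4}$ redundant coded
jobs, and winning at all times takes of the order of $n$.

\medskip

{\bf Proof of Theorem \ref{thm:rate}.} Let $\mathcal A$ be the set of $c>0$
that satisfy \eqref{eq:astar}. For $t<\tau(a)$ we have $x_a(t)<n/N$, so
Lemma \ref{lem:s}(b) and the Chernoff bound give
\begin{align*}
P(\Cod\le t)^{1/n}\le I(x_a(t))^{1/n}\le G_a(x_a(t)).
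\end{align*}
Hence $m^*/n\in\mathcal A$ for every $n$. Letting $t\to0$ in
\eqref{eq:astar} shows that $\Ki(c)\ge d$ on $\mathcal A$. By continuity,
\eqref{eq:astar} defines a closed set of pairs $(c,\lambda)$ in
$(0,\infty)\times[0,1)$. So $\mathcal A$ has a least element $a^*\ge a_d$,
and $m^*\ge na^*$.

To show that $m^*/n\to a^*$, let $c=a^*$, fix $c_1>c$ and take
$m=\lceil c_1n\rceil$. We prove that MDS dominates for large $n$. By Lemma
\ref{lem:K}(b), $K\to\Ki(c_1)>d$. Put $y=n/N=1/(1+a)$. Since
$H(1-y)\le\sqrt m/n$, we have $\alpha(y)\to c_1$. So, for large $n$, Lemma
\ref{lem:s}(b) gives $x(t)\ge x_c(t)$ up to the time $t_1<\tau(c)$ at which
$x_c(t_1)=y$. Keeping one term of the binomial sum, we have, for $0<x\le y$,
\begin{align*}
\frac{I(x)^{1/n}}{G_c(x)}\ge\frac{Kx(1-x)^a}{G_c(x)}
\ge\frac{Ky(1-y)^a}{G_c(y)}=\frac{K}{\Ki(a)G_c(y)}
\ \to\ \frac1{G_c(1/(1+c_1))}>1.
\end{align*}
Together with \eqref{eq:astar}, this proves \eqref{eq:dom} for $t\le t_1$.
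Also $z(s(t_1))\ge K/\Ki(a)\to1$, so $K\varphi(s(t_1))\to\infty$. For
$t\ge t_1$, we use $K\varphi'\ge d$, Lemma \ref{lem:s}(a) and
\eqref{eq:sigma} to obtain
\begin{align*}
K\varphi(s(t))\ge K\varphi(s(t_1))+d\big(t-L/a-\tau(c)\big)
\ge dt\ge d\sigma_b(t)
\end{align*}
for large $n$, as required.

Next we determine when $a^*=a_d$. The condition $\lambda\le\lambda_d$ is the
same as $\rho\le(b-2a_d)/(b-a_d)$. As $n\to\infty$ with $m/n\to c$,
\begin{align*}
\frac{D}{K-1-a}\to\frac{\Ki(c)-1-2c}{\Ki(c)-1-c},
\end{align*}
and the limit is positive by Lemma \ref{lem:K}(a). If $\lambda<\lambda_d$,
then \eqref{eq:light} gives $a^*\le c$ for all $c$ slightly larger than
$a_d$, so $a^*=a_d$. This extends to $\lambda=\lambda_d$ by closedness.
Conversely, for $c=a_d$ the left side of \eqref{eq:astar} minus the right
side is
\begin{align*}
\tfrac12d(1-\lambda)\big((1-\lambda)(b-2a_d)-\lambda(b-a_d)\big)t^2+O(t^3),
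\end{align*}
which is negative for small $t$ if $\lambda>\lambda_d$.

Finally, for $a_d<c<b$, let $Q(c)=(1-c/b)(d/\Ki(c))^{b/(b-c)}$. Applying
\eqref{eq:heavy} with $m=\lceil cn\rceil$ and letting $n\to\infty$, we see
that $a^*\le c$ if $1-\lambda>10Q(c)$, and $a^*\ge c$ if
$1-\lambda<Q(c)/20$. Since $\Ki(b)/d=(d/b)^b$,
\begin{align*}
-\log Q(c)\sim\frac{b^2\log(d/b)}{b-c}\qquad\text{as }c\uparrow b.
\end{align*}
For fixed $\lambda$ this gives $a^*<b$. Taking
$c=b-(1\pm\varepsilon)b^2\log(d/b)/L$ and letting $\lambda\to1$ gives
\eqref{eq:slow}. \qed

\medskip

{\bf Proof of Theorem \ref{thm:quantile}.} Let $v=u(\theta_{m,p})$ and
$y=1-v$. Then $P(B_v>m)=p$, so $v$ does not depend on $\lambda$.

(a) By Theorem \ref{thm:all}, we need only consider $m\le nb$. Chebyshev's
inequality gives $(Nv-m)^2\le Nv/\min(p,1-p)$. Hence
\begin{align*}
Nv=m+O(\sqrt m),\qquad Ny=n+O(\sqrt m),\qquad
nH(v)\le E|B_v-m|=O(\sqrt m).
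\end{align*}
Apart from finitely many pairs $(n,m)$, which affect only the constants, we
have $Ny\ge n/2$. It follows that both $nv/y$ and
$n\alpha(y)=n(v-H(v))/y$ are $m+O(\sqrt m)$. Now $\theta_{m,p}$ is the time
at which $x$ reaches $y=1/(1+v/y)$, and $\alpha(y)\le v/y$. So Lemma
\ref{lem:s}(b) and the integral in \eqref{eq:tau} give
\begin{align*}
\tau\big(\max(a,v/y)\big)\le\theta_{m,p}\le\tau(\alpha(y)).
\end{align*}
Therefore, uniformly in $\lambda$,
\begin{align}\label{eq:theta}
n\tau^{-1}(\theta_{m,p})=m+O(\sqrt m).
\end{align}
We have $\theta_{m_p,p}\le t_p$, and $\theta_{m_p-1,p}>t_p$ unless $m_p=1$.
Thus $M=m_p+O(\sqrt{m_p})$, which implies (a).

(b) As $n\to\infty$, $e^{-d\sigma_b(t_p)}=1-(1-p)^{1/n}\sim\zeta/n$. Since
$t-\sigma_b(t)\to L/b$ as $t\to\infty$,
\begin{align}\label{eq:tp}
t_p=\frac1d\log\frac n\zeta+\frac Lb+o(1).
\end{align}
By \eqref{eq:tau},
\begin{align}\label{eq:tausmall}
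\tau(c)=\frac1{1-\lambda}\log\frac{1-\lambda}{c}+o(1)
\qquad\text{as }c\to0.
\end{align}
So $M\sim n(1-\lambda)e^{-(1-\lambda)t_p}$, and \eqref{eq:power} follows
from (a).

For the mean, $\sigma_b(\Rep)$ is distributed as the maximum of $n$
independent exponential variables of rate $d$, and so has expectation
$(\log n+\gamma_E)/d+o(1)$. The difference $\Rep-\sigma_b(\Rep)$ is bounded
and tends to $L/b$ in probability. Hence $E\Rep$ equals the right side of
\eqref{eq:tp} with $\zeta=e^{-\gamma_E}$. Similarly, $s(\Cod)$ is
distributed as the $n$-th smallest of $N$ independent exponential variables
of rate $1$, and has variance $\sum_{j=m+1}^Nj^{-2}<1/m$. As
$s'\ge1-\lambda$, the standard deviation of $\Cod$, and with it the distance
between its mean and its median, is at most $1/((1-\lambda)\sqrt m)$. Fix
$h>0$ and let $m$ be equivalent to $h$ times the right side of
\eqref{eq:power}. Then \eqref{eq:theta} with $p=1/2$ and
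\eqref{eq:tausmall} give
\begin{align*}
E\Cod=E\Rep-\frac{\log h}{1-\lambda}+o(1).
\end{align*}
The claim for $\bar m$ follows, since $E\Cod$ decreases in $m$.

(c) Let $m=d$ and $p\le1/2$. Then $v$ is at most its value at $p=1/2$, so
$nv=O(1)$ and $(1-v)^{n-1}$ is bounded away from zero. From
\begin{align*}
\binom N{d+1}v^{d+1}(1-v)^{n-1}\le p\le\binom N{d+1}v^{d+1}
\end{align*}
we get $\log(nv)=(\log p)/(d+1)+O(1)$. By \eqref{eq:mds},
$\theta_{d,p}=\int_v^1du/(u-\lambda H(u))$. We have $u-d/n\le H(u)\le u$ on
$[0,1]$, and $H(u)\le\binom N{d+1}u^{d+1}/n=O(nu^2)$ for $u\le1/n$. Hence
\begin{align*}
\frac1{u-\lambda H(u)}=
\begin{cases}
\dfrac1{(1-\lambda)u}+O\left(\dfrac1{nu^2}\right), & u\ge1/n,\\[3mm]
\dfrac1u+O(n), & u\le1/n.
\end{cases}
\end{align*}
Both error terms integrate to $O(1)$. As $nv=O(1)$, we obtain
\begin{align*}
\theta_{d,p}=\frac{\log n}{1-\lambda}-\log(nv)+O(1)
=\frac{\log n}{1-\lambda}+\frac{\log(1/p)}{d+1}+O(1).
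\end{align*}
On the other hand, \eqref{eq:rep} and \eqref{eq:sigma} give
$t_p=d^{-1}\log(n/p)+O(1)$. Subtracting the two expressions proves (c).
\qed

\begin{thebibliography}{10}

\bibitem{BP}
J.-L. Bon and E.~P\u{a}lt\u{a}nea.
Ordering properties of convolutions of exponential random variables.
{\em Lifetime Data Analysis}, 5:185--192, 1999.

\bibitem{DS}
K.~R. Duffy and S.~Shneer.
MDS coding is better than replication for job completion times.
arXiv:1907.11052, 2019.

\bibitem{Gardner}
K.~Gardner, M.~Harchol-Balter, A.~Scheller-Wolf, M.~Velednitsky, and
S.~Zbarsky.
Redundancy-d: The power of d choices for redundancy.
{\em Operations Research}, 65(4):1078--1094, 2017.

\bibitem{HVH}
T.~Hellemans and B.~Van~Houdt.
Mean waiting time in large-scale and critically loaded power of d load
balancing systems.
arXiv:2004.00876, 2020.

\bibitem{JLS}
G.~Joshi, Y.~Liu, and E.~Soljanin.
On the delay-storage trade-off in content download from coded distributed
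storage systems.
{\em IEEE Journal on Selected Areas in Communications}, 32(5):989--997, 2014.

\bibitem{Karlin}
S.~Karlin.
{\em Total Positivity, Vol. I}.
Stanford University Press, 1968.

\bibitem{Lee}
K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran.
Speeding up distributed machine learning using codes.
{\em IEEE Transactions on Information Theory}, 64(3):1514--1529, 2018.

\bibitem{LRS}
B.~Li, A.~Ramamoorthy, and R.~Srikant.
Mean-field-analysis of coding versus replication in cloud storage systems.
In {\em IEEE INFOCOM}, pages 1--9, 2016.

\bibitem{Prekopa}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
{\em Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem{SS}
S.~Shneer and A.~L. Stolyar.
Large-scale parallel server system with multi-component jobs.
{\em Queueing Systems}, 98:21--48, 2021. arXiv:2006.11256.

\end{thebibliography}

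\end{document}
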